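\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage,mathpazo,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{\bf Banach hidden layers and exponential widths \\ in representer theorems for deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Representer theorems show that regularized learning over infinitely wide networks is solved by networks of finite width.
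For the neural reproducing kernel Banach spaces of Bartolucci, De Vito, Rosasco and Vigogna, the guaranteed width is multiplied by the number of samples at each layer.
Quadratic bounds for related Euclidean penalties suggest that this growth might be an artifact.
In this paper we show that, outside the Hilbert setting, it is necessary.
We find the exact worst-case width of every layer when the hidden layer space is $\ell^q$, $1\le q\le\infty$.
The exponential bound always holds, and it is attained in all layers at once unless the conjugate exponent of $q$ is an even integer, in which case the widths are bounded independently of the depth.
The examples extend to ordinary fully connected networks.
With the $\ell^1$ weight penalty and a suitable smooth sigmoidal activation, three points on the line force $2^L$ neurons at depth $L$.
The same holds for a generic continuous perturbation of the ReLU, but not for the ReLU itself.
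\end{abstract}

\section{Introduction}

A representer theorem states that a learning problem over infinitely wide networks has a solution with finitely many neurons, and bounds their number.
The bound links the function space to computation, since it gives a width beyond which more neurons cannot lower the objective.
For shallow scalar networks with a total variation penalty, $N$ samples require at most $N$ neurons \cite{BDRV23}.
This follows from general sparsity results for convex problems \cite{Boyer,BC}.

Deep networks are less well understood.
Parhi and Nowak \cite{PN} treated compositions of shallow networks through spaces of fixed finite dimension.
Bartolucci, De Vito, Rosasco and Vigogna \cite{BDRV} removed this restriction by introducing neural reproducing kernel Banach spaces (RKBS), where each layer is parameterized by a measure with values in the next layer space.
For $L$ hidden layers and $p$ outputs, their Theorem~5.3 gives a solution with widths $d_\ell\le Nd_{\ell+1}$, where $d_{L+1}=p$, so that
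\begin{equation}\label{eq:source}
d_\ell\le p\,N^{L+1-\ell},\qquad \ell=1,\dots,L .
\end{equation}
Neural RKBS are defined for Banach layer spaces, while the theorem is proved for Hilbert ones.
Choosing the layer space amounts to choosing the regularizer: $\ell^2$ gives the group lasso on outgoing weights, $\ell^1$ gives the lasso on all weights, and $\ell^q$ gives the usual mixed norms.

Existing results make \eqref{eq:source} look wasteful.
For weight decay and homogeneous activations, Jacot et al.\ \cite{Jacot} showed that $N(N+1)$ neurons per layer suffice at any depth, and gave an example that needs $N^2/4$.
Shenouda et al.\ \cite{Shenouda} obtained the bound $N^2$ for a layer with the Euclidean total variation norm, whatever its output dimension; see also \cite{OP}.
Representer theorems for a single Banach-valued layer are given in \cite{DHI}, and for other deep norms in \cite{HSB,NN}.
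We know of no lower bound that grows with the depth for the penalties considered here.

In this paper, we determine how far \eqref{eq:source} can be improved for neural RKBS with layer space $\ell^q$.
Our main contribution is a lower bound.
If $q\notin\{2,\frac43,\frac65,\frac87,\dots\}$, then \eqref{eq:source} still holds and cannot be lowered by a single neuron in any layer.
For the remaining $q$ we also find the exact widths, and these are bounded in $L$.
The examples have one-dimensional inputs.
At the price of one more sample, they apply to ordinary networks with trained biases and a common activation.
This activation is constructed for the purpose, but it can be taken uniformly close to any given Lipschitz one.
Some choice of activation is unavoidable: we prove that for the ReLU and $q<\infty$, all minimizers among ordinary networks have width polynomial in $N$ at every depth.

Section~\ref{sec:prelim} describes the models and the idea of the proof.
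Section~\ref{sec:layers} studies a single layer, and Section~\ref{sec:activation} constructs the activation that links the layers.
Section~\ref{sec:main} proves the matching upper and lower bounds.
Section~\ref{sec:discrete} discusses generic, sigmoidal and homogeneous activations in discrete neural RKBS.
Appendix~\ref{sec:app} contains the auxiliary counting results, and Table~\ref{tab:notation} lists recurring symbols.

\begin{table}[h]
\caption{Notation}\label{tab:notation}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\textsf{symbol} & \textsf{definition} & \textsf{symbol} & \textsf{definition}\\
\hline
$r$ & conjugate exponent of $q$ & $v(i)$ & $i$-th coordinate of $v$\\
$J(t)$ & $\sgn(t)|t|^{r-1}$, applied entrywise & $\one$, $\mathbf e_j$ & all-ones and basis vectors\\
$\langle Q,V\rangle$ & $\sum_{j,i}Q_{ji}V_{ji}$ & $\delta_k$ & Dirac measure at $k$\\
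$\|V\|_\infty$, $\|V\|_1$ & entrywise matrix norms & $\N$ & $\{1,2,\dots\}$\\
\hline
\end{tabular}
\end{table}

\section{Preliminary Discussion}\label{sec:prelim}

Throughout, $1\le q\le\infty$ and $1/q+1/r=1$.
We call $q$ \emph{exceptional} if $r$ is an even integer.

\subsection*{Deep networks with $\ell^q$ layers}

Fix a continuous activation $\sigma:\R\to\R$ and bounded sequences $c_\ell,\beta_\ell:\N\to\R$ for $\ell=1,\dots,L$.
Let $\xx_1=\dots=\xx_L=\ell^q(\N)$ and $\xx_{L+1}=(\R^p,\|\cdot\|_q)$.

\begin{dfn}[Network and widths]
A \emph{network} consists, for $\ell=0,\dots,L$, of a bias $b^{(\ell+1)}\in\xx_{\ell+1}$ and an $\xx_{\ell+1}$-valued measure
\[
\mu_\ell=\sum_k w^{(\ell+1)}_k\delta_k,\qquad \|\mu_\ell\|_{\TV}=\sum_k\|w_k^{(\ell+1)}\|_q<\infty,
\]
defined on $\{1,\dots,d\}$ if $\ell=0$ and on $\N$ otherwise.
It maps $x\in\R^d$ to $f(x)=x^{(L+1)}$, where
\[
\begin{cases}
x^{(1)}=\sum_{k=1}^d w_k^{(1)}x(k)+b^{(1)},\\[4pt]
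x^{(\ell+1)}=\sum_{k\in\N} w_k^{(\ell+1)}\,\beta_\ell(k)\,\sigma\bigl(x^{(\ell)}(k)+c_\ell(k)\bigr)+b^{(\ell+1)},\qquad \ell=1,\dots,L .
\end{cases}
\]
Neuron $k$ of layer $\ell$ is \emph{active} if $w_k^{(\ell+1)}\ne0$.
The \emph{width} $d_\ell$ is the number of active neurons in layer $\ell$.
\end{dfn}

Given $N$ samples and a loss $\mathcal L\ge0$ that is continuous in its first entry, we minimize
\begin{equation}\label{eq:objective}
\cS=\frac1N\sum_i\mathcal L(f(x_i),y_i)+\sum_{\ell=0}^L\|\mu_\ell\|_{\TV}.
\end{equation}
As in the proof of \cite[Theorem 5.3]{BDRV}, the minimization is over the parameters, and widths refer to the minimizing parameters.
We consider three models.
\begin{enumerate}[itemsep=3pt]
\item[(N)] \emph{Neural RKBS} \cite[Definition 4.3]{BDRV}. The biases are zero and $\beta_\ell(k)\to0$ as $k\to\infty$.
\item[(D)] \emph{Discrete neural RKBS} \cite[Definition 6.1]{BDRV}, with $\ell^q$ in place of $\ell^2$. Here $c_\ell=0$, $\beta_\ell=1$, the biases are trained, and $\sum_\ell\|b^{(\ell)}\|_q$ is added to $\cS$.
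\item[(F)] \emph{Free biases.} This is (D) without the penalty on the biases.
\end{enumerate}
Models (D) and (F) are ordinary fully connected networks of unlimited width.

\subsection*{The optimal widths}

The answer is expressed by the following recursion.

\begin{dfn}[Width sequence]
If $q$ is not exceptional, let $\omega(n,D)=nD$. If $q$ is exceptional, let
\begin{equation}\label{eq:omega}
\omega(n,D)=\max_{a_1,\dots,a_D\in\R^n}\dim\spn\bigl\{\phi\mapsto\phi(i)\langle a_j,\phi\rangle^{r-1}: i\le n,\ j\le D\bigr\}.
\end{equation}
Set $D_{L+1}(n)=p$ and $D_\ell(n)=\omega(n,D_{\ell+1}(n))$ for $\ell=1,\dots,L$.
\end{dfn}

Thus $D_\ell(n)=pn^{L+1-\ell}$ if $q$ is not exceptional.
Otherwise the functions in \eqref{eq:omega} are forms of degree $r$, so $D_\ell(n)\le\binom{n+r-1}{r}$ for all $\ell\le L$.
The exact value of \eqref{eq:omega} is given by the Alexander--Hirschowitz theorem, recalled as Theorem~\ref{thm:AH}.
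For example, with $n=3$ and $p=1$, the sequence $D_L,D_{L-1},\dots$ is
\[
3,6,6,6,\dots\ \ (q=2),\qquad 3,9,15,15,\dots\ \ (q=\tfrac43),\qquad 3,9,27,81,\dots\ \ (q=1\text{ or }q=2.01).
\]

\subsection*{From one layer to many}

With the outputs of its neurons held fixed, a single layer is a convex problem, and counting its atoms uses classical ideas.
The sharpness of Carath\'eodory-type bounds for norm-attaining decompositions goes back to Pe\l czy\'nski and Tomczak-Jaegermann \cite{PT}.
The special role of even exponents is familiar from isometric embeddings into $\ell^r$ \cite{Reznick,DJP}.

The difficulty is to make these counts multiply.
In a deep network the outputs of the neurons are themselves optimized, the data prescribe only the last layer, and the problem is not convex.
We design an activation with a different profile at each of $nL$ scales.
The data make sample $i$ in layer $\ell$ see only one of these profiles, while the bias of a neuron selects one of finitely many types.
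To be efficient, a neuron must then receive prescribed inputs, and these inputs become the data for the preceding layer.
Tailored activations have been used in approximation theory by Maiorov and Pinkus \cite{MP}, and our separation of scales is that of a Weierstrass function.

\section{Sparse and Rigid Layers}\label{sec:layers}

On $n$ samples, a layer with weights $w_k\in\R^D$ and neuron outputs $\phi_k\in\R^n$ produces the matrix $\sum_kw_k\phi_k^\top$.
We first show that $\omega(n,D)$ terms suffice.

\begin{lem}\label{lem:reduce}
Let $(\phi_k)$ be bounded in $\R^n$, and let $w_k\in\R^D$ satisfy $\sum_k\|w_k\|_q<\infty$.
There are $w_k'\in\R^D$, at most $\omega(n,D)$ of them nonzero, such that $\sum_kw_k'\phi_k^\top=\sum_kw_k\phi_k^\top$ and $\sum_k\|w_k'\|_q\le\sum_k\|w_k\|_q$.
\end{lem}

\begin{proof}
In finite dimension, a countable convex combination of points lies in their convex hull.
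Applying this to the matrices $w_k\phi_k^\top/\|w_k\|_q$ with $w_k\neq0$, we may restrict to finitely many indices.
Among the minimizers of $\sum_k\|w_k'\|_q$ under the linear constraint, choose one with smallest support.

The nonzero matrices $w_k'\phi_k^\top$ are linearly independent.
Indeed, given a nontrivial relation with coefficients $t_k$, the weights $(1+tt_k)w_k'$ are feasible, and their cost is affine in $t$ while all factors are nonnegative.
By minimality the cost is constant, so we could make one factor vanish.
Hence the support has at most $nD$ elements.

If $q$ is exceptional, the norm is differentiable away from zero.
Lagrange multipliers give $Q\in\R^{D\times n}$ such that the gradient of the norm at $w_k'$ is $Q\phi_k$ for all $k$ in the support, that is, $w_k'=\|w_k'\|_qJ(Q\phi_k)$.
Our independent matrices therefore lie in $\spn\{J(Q\phi)\phi^\top:\phi\in\R^n\}$.
This space has the same dimension as the span of the entries of $J(Q\phi)\phi^\top$ as functions of $\phi$, which is at most \eqref{eq:omega}.
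\end{proof}

For the converse we need layers that use all their neurons even when the target and the neuron outputs are allowed to move.

\begin{dfn}[Rigid layer]\label{def:rigid}
Let $\phi_1,\dots,\phi_m\in(0,\infty)^n$ and $\bar w_1,\dots,\bar w_m\in\R^D$.
Suppose that $\sum_k\|\bar w_k\|_q=1$ and that $Z=\sum_k\bar w_k\phi_k^\top$ has no zero entry. Set
\[
B_k=\{\psi\in\R^n:|\psi(i)|\le\phi_k(i)\text{ for all }i\},\qquad e_k(\psi)=\min_\pm\|\pm\psi-\phi_k\|_\infty .
\]
These vectors form a \emph{rigid layer} with constant $C\ge1$ if the following holds.
Take any countable family of vectors $v_j\in\R^D$, types $k(j)\in\{1,\dots,m\}$ and vectors $\psi_j\in B_{k(j)}$, and write
\[
T=\sum_j\|v_j\|_q,\qquad V=\sum_jv_j\psi_j^\top,\qquad \Delta=\|V-Z\|_\infty .
\]
If $T\le1+1/C$ and $\Delta\le1/C$, then for every $k$ there is $j$ with $k(j)=k$, $v_j\neq0$ and
\begin{equation}\label{eq:rigid}
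e_k(\psi_j)\le C\,(T-1+C\Delta).
\end{equation}
\end{dfn}

Since \eqref{eq:rigid} implies $T-1+C\Delta\ge0$, the constant $C$ can always be increased.

\begin{prop}\label{prop:rigid}
For all $n\ge2$ and $D\ge1$, there is a rigid layer with $m=\omega(n,D)$.
\end{prop}

\begin{proof}
We first find a matrix $Q\in\R^{D\times n}$ with rows $a_1,\dots,a_D$, vectors $\phi_k\in(0,\infty)^n$ and $u_k\in\R^D$ for $k\le m$, and $\gamma>0$, such that
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item $\|Q\phi_k\|_r=1$, and $u_k$ is the only vector with $\|u_k\|_q=1=\langle u_k,Q\phi_k\rangle$;
\item the matrices $A_k=u_k\phi_k^\top$ are linearly independent, and no entry vanishes in all of them;
\item $\|Q\psi\|_r\le1-\gamma e_k(\psi)$ for all $\psi\in B_k$.
\end{enumerate}

{\it Case $q=1$.}
Take distinct Euclidean unit vectors $a_1,\dots,a_D$ with positive entries.
For each $j$, choose $n$ linearly independent positive vectors $\phi$ with $\langle a_j,\phi\rangle=1$, so close to $a_j$ that $\langle a_{j'},\phi\rangle<1$ for $j'\neq j$.
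Pair each of them with $u=\mathbf e_j$.
These $nD$ pairs satisfy (i) and (ii).
Let $\gamma$ be the smallest entry of $Q$.
For $\psi\in B_k$ the vectors $\phi_k\mp\psi$ are nonnegative, so for every $j$ and both signs
\[
\pm\langle a_j,\psi\rangle=\langle a_j,\phi_k\rangle-\langle a_j,\phi_k\mp\psi\rangle\le1-\gamma e_k(\psi).
\]
This is (iii).

{\it Case $q>1$.}
Lemma~\ref{lem:dimension} gives $Q$ with $a_1=\one$, and $\phi_1,\dots,\phi_m\in(1,2)^n$, such that no $Q\phi_k$ has a zero entry and the matrices $J(Q\phi_k)\phi_k^\top$ are independent.
These properties survive if we multiply $a_2,\dots,a_D$ by a small positive number.
We may thus assume that $\psi\mapsto\sum_{j\ge2}|\langle a_j,\psi\rangle|^r$ is $\frac12$-Lipschitz on $[-2,2]^n$ for the norm $\|\cdot\|_1$.
Let $\psi\in B_k$, with its sign chosen so that $\langle\one,\psi\rangle\ge0$.
Since $\langle\one,\psi\rangle=\langle\one,\phi_k\rangle-\|\phi_k-\psi\|_1$ and $\langle\one,\phi_k\rangle\ge1$,
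\[
\langle\one,\psi\rangle^r\le\langle\one,\phi_k\rangle^{r-1}\langle\one,\psi\rangle\le\langle\one,\phi_k\rangle^r-\|\phi_k-\psi\|_1 .
\]
Hence $\|Q\psi\|_r^r\le\|Q\phi_k\|_r^r-\frac12e_k(\psi)$.
Now divide each $\phi_k$ by $\|Q\phi_k\|_r$ and set $u_k=J(Q\phi_k)$.
Then (i) is the equality case of H\"older's inequality, (ii) holds by construction, and (iii) follows from $(1-t)^{1/r}\le1-t/r$.

{\it Rigidity.}
By (ii), there are $t_k>0$ with sum $1$ such that $Z=\sum_kt_kA_k$ has no zero entry.
Set $\bar w_k=t_ku_k$, and note that $\langle Q,Z\rangle=1$.
For a family as in Definition~\ref{def:rigid}, property (iii) gives
\begin{equation}\label{eq:gap}
\gamma\sum_j\|v_j\|_q\,e_{k(j)}(\psi_j)\le\sum_j\bigl(\|v_j\|_q-\langle v_j,Q\psi_j\rangle\bigr)=T-\langle Q,V\rangle\le E,
\end{equation}
where $E=T-1+\|Q\|_1\Delta$.
By (i) and (iii), on the compact set $\{\|u\|_q=1\}\times B_k$ the function $1-\langle u,Q\psi\rangle$ is nonnegative and vanishes only where $u\psi^\top=A_k$.
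So for every $\zeta>0$ there is $M_\zeta$ such that, on this set,
\[
\|u\psi^\top-A_k\|_\infty\le\zeta+M_\zeta\bigl(1-\langle u,Q\psi\rangle\bigr).
\]
Apply this to $(v_j/\|v_j\|_q,\psi_j)$, multiply by $\|v_j\|_q$ and sum.
With $m_k=\sum_{k(j)=k}\|v_j\|_q$, we get
\begin{equation}\label{eq:mass}
\Bigl\|\sum_k(m_k-t_k)A_k\Bigr\|_\infty\le\|V-Z\|_\infty+\zeta T+M_\zeta E .
\end{equation}
Choose $\zeta$ small and then $C$ large.
Since the $A_k$ are independent, \eqref{eq:mass} forces $m_k\ge t_k/2$ for all $k$.
By \eqref{eq:gap}, some $j$ of type $k$ with $v_j\ne0$ then satisfies $e_k(\psi_j)\le2E/(\gamma t_k)$.
This gives \eqref{eq:rigid} once $C\ge\|Q\|_1$ and $C\ge\max_k2/(\gamma t_k)$.
\end{proof}

\section{Multiscale Activation Functions}\label{sec:activation}

In this section we link $L$ rigid layers through one activation.
All networks have $c_\ell=0$ and $\beta_\ell=1$.
We fix $n\ge2$, $L,p\ge1$, $\eta>0$ and a Lipschitz function $\sigma_0$ with $\sigma_0(0)=0$, and we write $D_\ell=D_\ell(n)$.

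\subsection*{The activation}

For $\ell=1,\dots,L$, take a rigid layer with $D_\ell$ terms,
\[
Z^{(\ell+1)}=\sum_{k=1}^{D_\ell}\bar w_k^{(\ell+1)}\phi_k^{(\ell)\top}\in\R^{D_{\ell+1}\times n}.
\]
Let $\bar w_1^{(1)}\in\R^{D_1}$ have positive entries and unit norm, and set $Z^{(1)}=\bar w_1^{(1)}\one^\top$.
Choose a common rigidity constant $C$ so large that also $1/C\le\phi_k^{(\ell)}(i)\le C$ and $|Z^{(\ell)}_{ki}|\le C$ for all indices. Put
\[
\Lambda=10\,C^4,\qquad S_0=\sum_{\ell=0}^L\Lambda^\ell,\qquad R=(S_0+1)(C+1),\qquad D_*=\max_{\ell\le L}D_\ell .
\]
Take $\kappa>0$ with $(1+\Lip\sigma_0)(D_*+1)\kappa<\eta$ and $LD_*^2\kappa\le\frac14$, and define the centers $\theta_k=k\kappa$ for $k\le D_*$.
All these quantities are now fixed, and the symbols $O(\cdot)$ and $o(\cdot)$ refer to a last parameter $\eps\to0^+$.

Define the scales
\[
s_{\ell,i}=\eps^{(n+i)2^{-\ell}},\qquad \ell=1,\dots,L+1,\quad i=1,\dots,n .
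\]
Then $s_{\ell+1,i}=\sqrt{s_{\ell,i}}$.
The exponents are pairwise distinct, because $n<n+i\le2n$.

Let $\tau$ be the piecewise linear function through $(-\frac12,0)$, $(0,-\frac12)$, $(1,\frac12)$, $(\frac32,0)$ that vanishes outside $[-\frac12,\frac32]$.
Its increments lie in $[-1,1]$, and $\tau(1)-\tau(0)=1$.
For $0\le e<\frac12$,
\begin{equation}\label{eq:peak}
\tau(u+v)-\tau(u)\ge1-e\quad\Longrightarrow\quad|v-1|\le e .
\end{equation}
Indeed, the hypothesis gives $\tau(u)<0<\tau(u+v)$, so the increment equals $1-|u|-|u+v-1|$.
Now set
\[
g_{\ell,i}(t)=\sum_{k=1}^{D_\ell}\phi_k^{(\ell)}(i)\,\tau\biggl(\frac{t-\theta_k}{\Lambda^{\ell-1}s_{\ell,i}Z^{(\ell)}_{ki}}\biggr),\qquad
G_\eps=\sum_{\ell=1}^L\sum_{i=1}^n\sqrt{s_{\ell,i}}\;g_{\ell,i},
\]
and, with $\chi_k(t)=\max\{0,1-|t-\theta_k|/\kappa\}$,
\[
\sigma_\eps=\sigma_0+G_\eps-\sum_{k=1}^{D_*}(\sigma_0+G_\eps)(\theta_k)\,\chi_k .
\]
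For small $\eps$, the function $\sigma_\eps$ is Lipschitz and vanishes at $0$ and at every $\theta_k$.
Moreover, $\sigma_\eps-\sigma_0$ is supported in $[0,\eta)$ and has supremum norm less than $\eta$.

\begin{lem}\label{lem:zoom}
For every $\ell\le L$ and $u\in\R$ there are $k\le D_\ell$ and $\xi\in\R^n$ such that, for all $i\le n$ and $|z|\le R$,
\[
\frac{\sigma_\eps(u+\Lambda^{\ell-1}s_{\ell,i}\,z)-\sigma_\eps(u)}{s_{\ell+1,i}}
=\phi_k^{(\ell)}(i)\Bigl[\tau\bigl(\xi(i)+z/Z^{(\ell)}_{ki}\bigr)-\tau(\xi(i))\Bigr]+o(1),
\]
uniformly in $u$ and $z$.
If $u=\theta_k$ with $k\le D_\ell$, we may take this $k$ and $\xi=0$.
\end{lem}

\begin{proof}
Write $s=s_{\ell,i}$, so that the step is $O(s)$ and the denominator is $\sqrt s$.
The function $\sigma_\eps-G_\eps$ has Lipschitz constant $O(1)$ and contributes $O(\sqrt s)$.
A term of $G_\eps$ with another scale $s'$ has size $O(\sqrt{s'})$ and Lipschitz constant $O(1/\sqrt{s'})$.
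It contributes $O\bigl(\min\{\sqrt{s'/s},\sqrt{s/s'}\}\bigr)$, which is $o(1)$ because the exponents are distinct.

What remains is the increment of $g_{\ell,i}$.
Let $\theta_k$ be a center nearest to $u$ among those with $k\le D_\ell$.
The others are at distance at least $\kappa/2$ from $u$, so for small $\eps$ their summands are constant along the step.
The $k$-th summand gives the claim with $\xi(i)=(u-\theta_k)/(\Lambda^{\ell-1}s_{\ell,i}Z_{ki}^{(\ell)})$.
\end{proof}

\subsection*{The data}

Take $d=1$, $x_0=0$ and $x_i=s_{1,i}$ for $i=1,\dots,n$.
For a network with activation $\sigma_\eps$, define the normalized input and output of neuron $j$ in layer $\ell$ by
\[
z_j^{(\ell)}(i)=\frac{x_i^{(\ell)}(j)-x_0^{(\ell)}(j)}{\Lambda^{\ell-1}s_{\ell,i}},\qquad
\psi_j^{(\ell)}(i)=\frac{\sigma_\eps(x_i^{(\ell)}(j))-\sigma_\eps(x_0^{(\ell)}(j))}{s_{\ell+1,i}} .
\]
The first formula also applies to $\ell=L+1$.
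The biases cancel in the differences, so the matrices $z^{(\ell)}$ with rows $z^{(\ell)}_j$ satisfy
\begin{equation}\label{eq:forward}
z^{(1)}=w_1^{(1)}\one^\top,\qquad z^{(\ell+1)}=\Lambda^{-\ell}\sum_jw_j^{(\ell+1)}\psi_j^{(\ell)\top}.
\end{equation}

The \emph{reference network} has weights $w_k^{(\ell+1)}=\Lambda^\ell\bar w_k^{(\ell+1)}$, hidden biases $b^{(\ell)}=(\theta_1,\dots,\theta_{D_\ell})$, and all other parameters equal to zero.
It satisfies $\sum_\ell\|\mu_\ell\|_{\TV}=S_0$ and $\sum_\ell\|b^{(\ell)}\|_q\le\frac14$.
We define $y_i$ to be its output at $x_i$.
Since $\sigma_\eps(\theta_k)=0$, this network has $x_0^{(\ell)}=b^{(\ell)}$ for all $\ell$.
Lemma~\ref{lem:zoom} and \eqref{eq:forward} then show by induction that its normalized inputs are $Z^{(\ell)}+o(1)$ and its normalized outputs are $\phi_k^{(\ell)}+o(1)$.
In particular,
\begin{equation}\label{eq:labels}
y_0=0,\qquad \frac{y_i}{\Lambda^Ls_{L+1,i}}=Z^{(L+1)}\mathbf e_i+o(1),\qquad i=1,\dots,n .
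\end{equation}

\subsection*{Propagation of rigidity}

We now show that every network that competes with the reference network is at least as wide.

\begin{prop}\label{prop:propagate}
Let $\eps$ be small enough.
If a network with activation $\sigma_\eps$ satisfies
\[
\sum_{\ell=0}^L\|\mu_\ell\|_{\TV}\le S_0+1,\qquad \max_{0\le i\le n}\|f(x_i)-y_i\|_2\le\eps^n,
\]
then $d_\ell\ge D_\ell$ for all $\ell=1,\dots,L$.
\end{prop}

\begin{proof}
All $o(1)$ terms below are uniform over such networks and over their neurons.

{\it Types of neurons.}
We have $\|z^{(1)}\|_\infty\le R$.
If $\|z^{(\ell)}\|_\infty\le R$, then Lemma~\ref{lem:zoom} gives $\|\psi_j^{(\ell)}\|_\infty\le C+1$ for all $j$, and \eqref{eq:forward} gives $\|z^{(\ell+1)}\|_\infty\le R$.
So the lemma applies to every hidden neuron, with $u=x_0^{(\ell)}(j)$.
It assigns to this neuron a type $k=k(j)$ and a vector $\xi_j$ such that $\psi_j^{(\ell)}=\tilde\psi_j+o(1)$, where
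\begin{equation}\label{eq:type}
\tilde\psi_j(i)=\phi_k^{(\ell)}(i)\Bigl[\tau\bigl(\xi_j(i)+z_j^{(\ell)}(i)/Z_{ki}^{(\ell)}\bigr)-\tau(\xi_j(i))\Bigr].
\end{equation}
In particular, $\tilde\psi_j$ belongs to the box $B_k$ of the $\ell$-th rigid layer.

{\it The induction.}
Let $T_\ell=\Lambda^{-\ell}\|\mu_\ell\|_{\TV}$.
Say that layer $\ell$ is \emph{$\Delta$-matched} if there are distinct indices $j_1,\dots,j_{D_\ell}$, each with a sign, such that $|\pm z_{j_k}^{(\ell)}(i)-Z_{ki}^{(\ell)}|\le\Delta$ for all $k$ and $i$.
We prove by downward induction on $\ell$ that layer $\ell+1$ is $\Delta_{\ell+1}$-matched, where
\begin{equation}\label{eq:induction}
0\le\Delta_{\ell+1}\le\frac1{2C},\qquad
\sum_{\ell'=0}^{\ell}\Lambda^{\ell'}(T_{\ell'}-1)+C\Lambda^\ell\Delta_{\ell+1}\le1+o(1).
\end{equation}

{\it Case $\ell=L$.}
Since $s_{L+1,i}\ge\eps^{n/2}$, the bound on the fitting error and \eqref{eq:labels} give $z^{(L+1)}=Z^{(L+1)}+o(1)$.
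So we can take $\Delta_{L+1}=o(1)$, and \eqref{eq:induction} follows from the bound on the total variation.

{\it From $\ell$ to $\ell-1$.}
Assume the claim for some $\ell\ge1$, and set $E=T_\ell-1+C\Delta_{\ell+1}$.
Since all $T_{\ell'}$ are nonnegative, \eqref{eq:induction} yields
\[
E\le\Lambda^{-\ell}\Bigl(2+\sum_{\ell'<\ell}\Lambda^{\ell'}\Bigr)\le\frac4\Lambda=\frac{2}{5C^4}.
\]
Form $v_j\in\R^{D_{\ell+1}}$ from $\Lambda^{-\ell}w_j^{(\ell+1)}$ by keeping the coordinates used in the matching of layer $\ell+1$, in their order and with their signs.
This does not increase the $\ell^q$ norm. Hence, by \eqref{eq:forward},
\[
\sum_j\|v_j\|_q\le T_\ell\le1+\frac1C,\qquad
\Bigl\|\sum_jv_j\tilde\psi_j^\top-Z^{(\ell+1)}\Bigr\|_\infty\le\Delta_{\ell+1}+o(1)\le\frac1C .
\]
By rigidity, for every $k\le D_\ell$ there is an active neuron $j_k$ of type $k$ with $e_k(\tilde\psi_{j_k})\le CE+o(1)$.
These neurons have distinct types, so $d_\ell\ge D_\ell$.

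Dividing by $\phi_k^{(\ell)}(i)\ge1/C$, we see that for $j=j_k$ the bracket in \eqref{eq:type} is within
\[
e=C^2E+o(1)
\]
of $\pm1$, with a sign that does not depend on $i$. Here $0\le e<1/(2C^2)$ for small $\eps$.
Apply \eqref{eq:peak}, exchanging the two arguments of $\tau$ if the sign is negative.
We obtain $|\pm z_{j_k}^{(\ell)}(i)/Z_{ki}^{(\ell)}-1|\le e$.
Thus layer $\ell$ is $\Delta_\ell$-matched with $\Delta_\ell=Ce\le1/(2C)$.
Finally, since $C^4\le\Lambda$,
\[
C\Lambda^{\ell-1}\Delta_\ell\le\Lambda^\ell e/C^2=\Lambda^\ell(T_\ell-1)+C\Lambda^\ell\Delta_{\ell+1}+o(1).
\]
Inserting this in \eqref{eq:induction} gives \eqref{eq:induction} for $\ell-1$.
\end{proof}

\section{Sharp Representer Theorems for Deep Neural Networks}\label{sec:main}

We begin with the upper bound.
Its proof follows the backward scheme of \cite{PN,BDRV}.
We apply the scheme before proving existence, so that neither a Hilbert structure nor a Lipschitz activation is needed.

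\begin{thm}[Representer theorem for $\ell^q$ layers]\label{thm:upper}
Let $N\ge2$. Set $n=N$ in models \textnormal{(N)} and \textnormal{(D)}, and $n=N-1$ in model \textnormal{(F)}.
Every network can be replaced by one with the same outputs on the samples, no larger penalty, and
\[
d_\ell\le D_\ell(n),\qquad \ell=1,\dots,L .
\]
In models \textnormal{(N)} and \textnormal{(D)}, a minimizer satisfying these bounds exists.
\end{thm}

\begin{proof}
{\it Reduction.}
Proceed from $\ell=L$ down to $\ell=1$.
Let $I$ be the set of active neurons of layer $\ell+1$, or $I=\{1,\dots,p\}$ if $\ell=L$, so that $|I|\le D_{\ell+1}(n)$.
Set to zero the coordinates outside $I$ of $b^{(\ell+1)}$ and of all $w_k^{(\ell+1)}$.
This preserves $f$ and does not increase the penalty.
If $I$ is empty, then $d_\ell=0$.
Otherwise, apply Lemma~\ref{lem:reduce} in $\R^I$, with $\phi_k\in\R^N$ the outputs of neuron $k$ on the samples.
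Since $\omega$ is nondecreasing in $D$, we get $d_\ell\le D_\ell(n)$.
In model (F), apply the lemma instead to the $N-1$ differences from the output on one fixed sample, and then correct $b^{(\ell+1)}$.
At the end, restrict the first weights and bias to the active neurons of layer $1$.

{\it Existence of a minimizer.}
Take a minimizing sequence of reduced networks.
Its parameters are bounded, and so are the $x_i^{(\ell)}$.
In model (D), relabeling the neurons places the sequence in a fixed finite-dimensional space, on which the objective is continuous.
In model (N), pass to a subsequence along which each of the boundedly many active indices is constant or tends to infinity.
Since $\beta_\ell(k)\to0$, deleting the neurons of the second kind, with their incoming weights, changes the loss by an amount that tends to zero and does not increase the penalty.
The sequence is then again in a fixed finite-dimensional space.
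In both cases, any limit point is a minimizer.
\end{proof}

We can now prove our main result.

\begin{thm}[Lower bound in all layers]\label{thm:lower}
Let $1\le q\le\infty$, $n\ge2$, $L,p\ge1$ and $\eta>0$, and let $\sigma_0$ be Lipschitz with $\sigma_0(0)=0$.
There exist an activation
\[
\sigma=\sigma_0+h,\qquad h\in C_c^\infty(0,\eta),\quad\|h\|_\infty<\eta,
\]
samples $(x_i,y_i)\in\R\times\R^p$, $i=0,\dots,n$, and a loss $\mathcal L(y,y')=K\|y-y'\|_2^2$, such that every network with $\cS\le\inf\cS+\frac12$ has
\[
d_\ell\ge D_\ell(n),\qquad\ell=1,\dots,L,
\]
in each of the following cases:
\begin{enumerate}[label=\textnormal{(\alph*)},itemsep=3pt]
\item models \textnormal{(D)} and \textnormal{(F)}, with all $N=n+1$ samples;
\item model \textnormal{(N)} for suitable $c_\ell,\beta_\ell$, with the $N=n$ samples $i=1,\dots,n$.
\end{enumerate}
The conclusion persists, with the same data and loss, for all continuous activations in a uniform neighborhood of $\sigma$.
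\end{thm}

\begin{proof}
Fix $\eps$ as in Proposition~\ref{prop:propagate}, take the data of Section~\ref{sec:activation}, and set
\[
K=4(n+1)(S_0+1)\eps^{-2n}.
\]
Consider a network with $c_\ell=0$, $\beta_\ell=1$ and $\sum_\ell\|\mu_\ell\|_{\TV}\le S_0+1$.
If we replace $\sigma_\eps$ by $\sigma$, a change of size $t$ in $x^{(\ell)}$, in the supremum norm, becomes a change of size at most $(S_0+1)(t\Lip\sigma_\eps+\|\sigma-\sigma_\eps\|_\infty)$ in $x^{(\ell+1)}$.
So there is an open uniform neighborhood $\mathcal U$ of $\sigma_\eps$ within which the outputs of all such networks change by at most $1/(2\sqrt K)\le\eps^n/2$ in Euclidean norm.
Since $\sigma_\eps-\sigma_0$ is a uniform limit of functions in $C_c^\infty(0,\eta)$, the set $\mathcal U$ contains an activation of the stated form.
We prove the bound for every $\sigma\in\mathcal U$.

{\it Case} (a).
The reference network has empirical error at most $\frac14$, total variation $S_0$ and bias penalty at most $\frac14$.
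Hence $\inf\cS\le S_0+\frac12$, and a network as in the statement has $\cS\le S_0+1$.
By the choice of $K$, it fits each sample to within $\eps^n/2$.
With the activation $\sigma_\eps$, the same parameters fit each sample to within $\eps^n$, and Proposition~\ref{prop:propagate} applies.

{\it Case} (b).
Set $(c_\ell(k),\beta_\ell(k))=(\theta_k,1)$ for $k\le D_\ell$, and $(c_\ell(k),\beta_\ell(k))=(0,1/k)$ for $k>D_\ell$.
Every network of this model can be rewritten as an ordinary network with hidden biases $c_\ell$ and weights $\beta_\ell(k)w_k^{(\ell+1)}$.
This preserves the widths and does not increase the total variation.
The reference network arises in this way, at the same cost, so again $\inf\cS\le S_0+\frac12$.
Since $\sigma_\eps(c_\ell(k))=0$ for all $k$, every network of the model with activation $\sigma_\eps$ maps $x_0=0$ to $y_0=0$.
The omitted sample is thus fitted automatically, and we conclude as in case (a).
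\end{proof}

\begin{cor}[Optimal widths for neural RKBS]
Let $N\ge2$.
Over all activations, sequences $c_\ell,\beta_\ell$, losses and sets of $N$ samples, the smallest widths that always accommodate a minimizer in model \textnormal{(N)} are exactly $D_\ell(N)$.
In particular, \eqref{eq:source} is optimal at every depth if and only if $q$ is not exceptional.
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower}(b), and recall that $D_\ell(N)\le\binom{N+r-1}{r}$ for exceptional $q$.
\end{proof}

\begin{rmk}
In the same way, for $N\ge3$ the widths needed to approach the infimum in model \textnormal{(F)} are exactly $D_\ell(N-1)$ in the worst case.
In model \textnormal{(D)} the worst-case widths lie between $D_\ell(N-1)$ and $D_\ell(N)$.
\end{rmk}

\section{Discrete Neural RKBS}\label{sec:discrete}

We now look more closely at the role of the activation in models (D) and (F).
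In Theorem~\ref{thm:lower} it depends on $n$, $L$ and $p$.
Among continuous functions, however, a generic one works for all these parameters at once.

\begin{cor}[Generic activations]
Fix $q$ and a Lipschitz $\sigma_0$ with $\sigma_0(0)=0$, for instance the ReLU.
Let $\mathcal A=\{h\in C_0(\R):h(0)=0\}$, with the supremum norm.
For all $h$ in a dense $G_\delta$ subset of $\mathcal A$, the activation $\sigma_0+h$ has the following property.
For all $N\ge3$ and $L,p\ge1$, there are $N$ samples in $\R\times\R^p$ and a multiple of the square loss for which, in models \textnormal{(D)} and \textnormal{(F)}, every network with $\cS\le\inf\cS+\frac12$ has $d_\ell\ge D_\ell(N-1)$ for all $\ell$.
\end{cor}

\begin{proof}
Fix $(N,L,p)$ and apply Theorem~\ref{thm:lower} to $\sigma_0+h_0$, for every Lipschitz $h_0\in\mathcal A$ and every $\eta>0$.
Such $h_0$ are dense, so the set of $h$ that work for $(N,L,p)$ has dense interior.
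The Baire category theorem gives the claim.
\end{proof}

The function $\tau$ is not monotone, but oscillation is not the source of the phenomenon.
We show this for the lasso.

\begin{prop}[Sigmoidal activations]
If $q=1$, then Theorem~\ref{thm:lower}\textnormal{(a)} also holds with a smooth, bounded, strictly increasing Lipschitz activation $\sigma$ such that $\sigma(0)=0$ and $\|\sigma-\tanh\|_\infty<\eta$.
In particular, three samples in $\R\times\R$ can force $d_\ell\ge2^{L+1-\ell}$ for all $\ell$.
\end{prop}

\begin{proof}
For $q=1$, the matrices $Q$ and $Z$ in the proof of Proposition~\ref{prop:rigid} have positive entries.
Repeat Section~\ref{sec:activation} with the ramp $\tau(t)=\min\{1,\max\{0,t\}\}$ and with $\sigma_\eps=\tanh+G_\eps$.
Then $G_\eps$ is nondecreasing, vanishes near the origin and is uniformly $o(1)$.
Mollification preserves these properties, so it provides the required activation in $\mathcal U$.
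Lemma~\ref{lem:zoom} is unchanged, since $\tau$ is still bounded, Lipschitz and locally constant outside a bounded interval.
The increments of $\tau$ still lie in $[-1,1]$, and $\tau(1)-\tau(0)=1$.
Two steps need to be adapted.

First, $\sigma_\eps(\theta_k)$ no longer vanishes.
In the reference network we subtract $\sum_kw_k^{(\ell+1)}\sigma_\eps(\theta_k)$ from $b^{(\ell+1)}$ for $\ell=1,\dots,L$, which restores the values $x_0^{(\ell)}$.
The bias penalty is at most a constant times $\kappa$, plus $o(1)$, hence at most $\frac14$ if $\kappa$ is chosen small.

Second, the conclusion of \eqref{eq:peak} becomes $v\ge1-e$.
Accordingly, we call layer $\ell$ $\Delta$-matched if $\pm z_{j_k}^{(\ell)}(i)\ge Z_{ki}^{(\ell)}-\Delta$ for all $k$ and $i$.
The proof of Proposition~\ref{prop:propagate} is unchanged, provided that rigidity holds for any $\Delta\in[0,1/C]$ with $V\ge Z-\Delta$ entrywise.
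Since $Q$ is positive, this condition still implies \eqref{eq:gap}.
Moreover, $V'=V-Z+\Delta\one\one^\top$ is nonnegative and $\langle Q,V\rangle\le T$, so
\[
\gamma\|V'\|_\infty\le\langle Q,V'\rangle\le T-1+\|Q\|_1\Delta=E .
\]
Thus $\|V-Z\|_\infty\le\Delta+E/\gamma$, and \eqref{eq:mass} gives rigidity as before.
\end{proof}

Homogeneous activations behave differently.
For them, the familiar rescaling of incoming against outgoing weights, see e.g.\ \cite{NTS,Shenouda}, turns the penalty into a concave one.

\begin{prop}[Homogeneous activations]
Let $1\le q<\infty$, and suppose that $\sigma(tu)=t\sigma(u)$ for all $t\ge0$ and $u\in\R$.
Then every minimizer in model \textnormal{(D)} or \textnormal{(F)} satisfies
\[
d_\ell\le C_q\,N^{1+(q+1)(q+2)/q},\qquad\ell=1,\dots,L,
\]
where $C_q$ depends only on $q$.
\end{prop}

\begin{proof}
Let $I$ be a finite set of active neurons of layer $\ell$, with outgoing weights $w_k$, norms $m_k=\|w_k\|_q$ and outputs $\phi_k\in\R^N$.
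Multiplying the incoming weights and the bias of neuron $k\in I$ by $t_k\ge0$ multiplies $\phi_k$ by $t_k$.
By concavity of $t\mapsto t^{1/q}$, the penalty increases by at most
\[
\frac1q\sum_{k\in I}a_k(t_k^q-1),\qquad a_k=\sum_v\frac{|v(k)|^q}{\|v\|_q^{q-1}}<\infty,
\]
where $v$ runs over the nonzero penalized vectors among the $w_j^{(\ell)}$ and $b^{(\ell)}$.
Rescaling one neuron by $t>0$ and dividing $w_k$ by $t$ preserves $f$.
By minimality, $a_k(t^q-1)/q+m_k(1/t-1)\ge0$ for all $t>0$, and differentiating at $t=1$ gives $a_k=m_k$.

Now take any $w_k'$ with $\sum_Iw_k'\phi_k^\top=\sum_Iw_k\phi_k^\top$.
Use the factors $t_k=(\|w_k'\|_q/m_k)^{1/(q+1)}$ and the outgoing weights $w_k'/t_k$, taken to be zero if $w_k'=0$.
The outputs on the samples are unchanged, and the penalty increases by at most $(1+1/q)\sum_Im_k(t_k^q-1)$.
With $\alpha=q/(q+1)$, minimality gives $\sum_Im_k^{1-\alpha}\|w_k'\|_q^\alpha\ge\sum_Im_k$.
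This says that the vectors $v_k=m_k^{1/q}w_k$ and $\psi_k=m_k^{-1/q}\phi_k$ satisfy the hypothesis of Lemma~\ref{lem:concave}, which gives the stated bound on $|I|$.
\end{proof}

\section{Conclusions and future work}

The width bound of \cite{BDRV} comes from applying a sparsity argument once per layer.
We have shown that the losses in these steps can all occur in the same problem.
For $\ell^q$ layers, a bound that is independent of the depth and valid for all activations exists precisely when the conjugate exponent is even.
The lasso, and exponents arbitrarily close to $2$, admit no such bound.

Our examples are worst cases.
They use activations with large Lipschitz constants and weak regularization, and the tolerance $\frac12$ is tiny compared with the optimal value.
They therefore do not rule out narrow networks that are optimal up to a constant factor.
It remains open whether exponential growth occurs for a standard non-homogeneous activation such as $\tanh$ itself.
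It would also be interesting to close the gap between $N-1$ and $N$ for penalized biases, and to find the best exponent for the ReLU, which we have not tried to optimize.

\appendix

\section{Counting atoms in finite-dimensional problems}\label{sec:app}

We first recall the Alexander--Hirschowitz theorem in even degree.
It is used only to evaluate \eqref{eq:omega}.

\begin{thm}[{\cite{AH}; see also \cite{BO}}]\label{thm:AH}
Let $r\ge2$ be even.
Among the forms of degree $r$ in $n$ variables, those whose gradient vanishes at $D$ general points have codimension
\[
\min\Bigl\{nD,\binom{n+r-1}{r}\Bigr\},
\]
with the following exceptions.
If $r=2$, the codimension is $nD'-\binom{D'}2$, where $D'=\min\{n,D\}$.
If $r=4$ and $(n,D)\in\{(3,5),(4,9),(5,14)\}$, it is $\binom{n+3}{4}-1$.
\end{thm}

In the apolar inner product, a form is orthogonal to all the functions in \eqref{eq:omega} exactly when its gradient vanishes at $a_1,\dots,a_D$.
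The dimension in \eqref{eq:omega} is largest at general points, which can be taken real.
Hence the codimension above equals $\omega(n,D)$.

The next lemma supplies the independent matrices used in Proposition~\ref{prop:rigid}.

\begin{lem}\label{lem:dimension}
Let $q>1$, $n\ge2$ and $m=\omega(n,D)$.
There are $Q\in\R^{D\times n}$ with first row $\one$, and $\phi_1,\dots,\phi_m\in(1,2)^n$, such that no $Q\phi_k$ has a zero entry and the matrices $J(Q\phi_k)\phi_k^\top$ are linearly independent.
\end{lem}

\begin{proof}
For nonzero rows $a_1,\dots,a_D$, let $U=(1,2)^n\setminus\bigcup_ja_j^\perp$.
It suffices to choose the rows so that the functions $\phi\mapsto\phi(i)J(\langle a_j,\phi\rangle)$ span a space of dimension $m$ on $U$.

Suppose that $q$ is exceptional.
The maximum in \eqref{eq:omega} is attained on an open set, hence with nonzero rows.
The dimension is invariant under a linear change of variables, so we can take $a_1=\one$.
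Since the functions are polynomials, restricting them to $U$ preserves the dimension.

Suppose that $q$ is not exceptional.
Take $a_1=\one$ and $a_j=\mathbf e_1-\lambda_j\mathbf e_2$ for $j\ge2$, with distinct $\lambda_j\in(\frac12,2)$.
Assume that $\sum_j\langle b_j,\phi\rangle J(\langle a_j,\phi\rangle)=0$ on $U$ for some $b_j\in\R^n$.
Fix $j\ge2$ and a point $\phi^0$ in the nonempty set $(1,2)^n\cap a_j^\perp$.
All the other terms of the sum are smooth near $\phi^0$.
Restricting to the line $\phi^0+ta_j$, we see that
\[
\langle b_j,\phi^0\rangle\sgn(t)|t|^{r-1}+\langle b_j,a_j\rangle|t|^r
\]
agrees with a smooth function for small $t\ne0$, and so do its odd and even parts.
Since $r$ is not an even integer, both coefficients vanish.
As $\phi^0$ ranges over an open subset of $a_j^\perp$, this gives $b_j=0$.
Only the term $j=1$ remains, so $b_1=0$ as well, and the $nD$ functions are independent.
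\end{proof}

The last lemma bounds the number of atoms under a concave penalty, independently of the space in which the weights lie.

\begin{lem}\label{lem:concave}
Let $1\le q<\infty$ and $\alpha=q/(q+1)$.
Let $\psi_1,\dots,\psi_m\in\R^N$, and let $v_1,\dots,v_m$ be nonzero vectors of a normed space that minimize $\sum_k\|v_k\|^\alpha$ among all families with the same value of $\sum_kv_k\psi_k^\top$.
Then $m\le C_qN^{1+(q+1)(q+2)/q}$.
\end{lem}

\begin{proof}
Write $\nu_k=\|v_k\|$, and consider first the indices with $\nu_k$ in an interval $[\nu,2\nu)$.
Among the corresponding $\psi_k$, choose a basis of their span with maximal volume.
By Cramer's rule, each of the $M$ remaining vectors has coefficients of modulus at most $1$ in this basis.
Transfer their weights to the basis vectors.
Minimality and the subadditivity of $t^\alpha$ give $M\nu^\alpha\le N(2M\nu)^\alpha$, that is, $M\le2^qN^{q+1}$.
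So each such interval contains at most $M_0=2^{q+1}N^{q+1}$ of the $\nu_k$.

We may assume $m\ge2N$. Let $\gamma=(1-\alpha)/2$, and let $P$ be the orthogonal projection of $\R^m$ onto the space of linear relations among the vectors $\nu_k^\gamma\psi_k$.
Its trace is at least $m-N$, so $P_{kk}\ge1-N/m$ for some $k$.
With $\rho_j=\nu_j/\nu_k$, the relation $P\mathbf e_k/P_{kk}$ reads
\[
\psi_k=\sum_{j\ne k}b_j\rho_j^\gamma\psi_j,\qquad \|b\|_2^2=\frac1{P_{kk}}-1\le\frac N{m-N}\le1 .
\]
Replace $v_k$ by $0$ and each other $v_j$ by $v_j+b_j\rho_j^\gamma v_k$.
By minimality and the inequality $(x+y)^\alpha-x^\alpha\le\min\{y^\alpha,x^{\alpha-1}y\}$,
\[
1\le\sum_{j\neq k}\min\bigl\{|b_j|^\alpha\rho_j^{\alpha\gamma},\,|b_j|\rho_j^{-\gamma}\bigr\}
\le\sum_{j\ne k}|b_j|^\alpha\min\bigl\{\rho_j^{\alpha\gamma},\rho_j^{-\gamma}\bigr\}.
\]
Group the indices by the dyadic interval that contains $\rho_j$.
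In each group, H\"older's inequality gives $\sum|b_j|^\alpha\le\|b\|_2^\alpha M_0^{1-\alpha/2}$, and the remaining factors decay geometrically in both directions.
Hence $1\le C_q'\|b\|_2^\alpha M_0^{1-\alpha/2}$, and
\[
\frac{m-N}{N}\le\|b\|_2^{-2}\le(C_q')^{2/\alpha}M_0^{(q+2)/q},
\]
which proves the claim.
\end{proof}

\end{document}
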